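# A sharp input-tail threshold for the convergence of *in silico* training of Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical Neural Networks (ONNs) are usually trained *in silico*, by projected Stochastic Gradient Descent (SGD) on a model with Gaussian noise in every neuron. Fine-tuning *in situ* then starts from the limit of the weights. We ask when this limit exists, for the squared loss and step sizes proportional to $k^{-\gamma}$ with $2/3<\gamma<1$.

For input densities proportional to $\exp(-|x|^2/\log^{2\beta}(e+|x|))$, the threshold is $\beta=1$. If $\beta\le1$, the weights converge almost surely for every feedforward architecture, every Lipschitz activation, including ReLU, and all labels with a finite fourth moment. If $\beta>1$, we construct bounded labels and a box of admissible weights for a network with one hidden $\tanh$ neuron, such that the weights almost surely fail to converge from every initialization. The training loss tends to its minimum, but the loss at a prescribed different noise level oscillates forever.

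The example shows that a recent convergence result for ONNs needs an additional hypothesis. It also shows that the noise matters: without noise, the same failure can occur with standard Gaussian inputs.

## 1 Introduction

The cost of deep learning has renewed interest in analog hardware. Optical Neural Networks (ONNs) are a prominent candidate, because light can perform matrix–vector products quickly and with little energy. The price is noise in every neuron. Since backpropagation is hard to run on an optical chip, one usually trains a noisy digital model *in silico* and copies the weights to the device.

The noise level $s_0$ of the model rarely equals the level $s_t$ of the device. Kosmella, Stabile and Sanders [1] address this with Gradient-Informed Fine-Tuning (GIFT). It takes the weights $w_0$ to which training converges, computes a direction $D(w_0)$, and searches along that direction *in situ*. The existence of $w_0$ is the subject of [1, Result 1 and Proposition 2]. That proposition requires the activation to have as many derivatives as the network has parameters. It excludes spurious stationary points on the boundary of the constraint set, and it allows any input distribution with finite moments.

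In this paper we determine how far that result can be improved. For Lipschitz activations and suitable polynomial step sizes, the first two hypotheses are not needed for the limit to exist. The hypothesis on the inputs, however, is too weak. We replace it by a tail condition, and show by example that the power of the logarithm in this condition is optimal.

### 1.1 Summary of results

Let $M_s(x,w,\mathbf N)$ be the output of the ONN for input $x$, weights $w$, and Additive White Gaussian Noise (AWGN) $\mathbf N$ of level $s$; see Section 2.1. Training is the projected Stochastic Gradient Descent (SGD) iteration

$$
w_{k+1}=\Pi_H(w_k-\varepsilon_kG_k),\qquad G_k=\nabla_w|y_k-M_{s_0}(x_k,w_k,\mathbf N_k)|^2,\qquad \varepsilon_k=\varepsilon k^{-\gamma}, \tag{1}
$$

for $k\ge1$. Here $\Pi_H$ is the projection onto a hyperrectangle $H$, and each step uses fresh data and noise. The objective function and the GIFT direction are

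$$
\mathcal J_s(w)=\mathbb E|y-M_s(x,w,\mathbf N)|^2,\qquad D(w)=\frac{\partial}{\partial s}\nabla_w\mathcal J_s(w)\Big|_{s=s_0}. \tag{2}
$$

We call $w\in H$ *stationary* if $\langle\nabla\mathcal J_{s_0}(w),w'-w\rangle\ge0$ for all $w'\in H$. We write $\operatorname{Log}t=\log(e+t)$.

#### 1.1.1 Result 1: Training converges for nearly Gaussian tails

**Theorem 1.** *Let $s_0>0$, and consider any depth, widths and hyperrectangle $H$. Assume that the activation is locally Lipschitz, grows at most linearly, and has a polynomially bounded derivative. Assume that $\mathbb E|y|^4<\infty$ and that, for some $c>0$,*

$$
\mathbb E\exp\bigl(c|x|^2/\operatorname{Log}^2|x|\bigr)<\infty. \tag{3}
$$

*Then for all $\gamma\in(2/3,1]$, $\varepsilon>0$ and $w_1\in H$, the sequence $(w_k)$ converges almost surely to a stationary point, which may be random.*

The proof is in Section 3. Theorem 1 covers all Lipschitz activations and all finite data sets. Under the boundary hypothesis (B2) of [1], the limit satisfies $\nabla\mathcal J_{s_0}(w_0)=0$, as the analysis of GIFT requires.

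#### 1.1.2 Result 2: Training need not converge for slightly heavier tails

Our main result shows that $\operatorname{Log}^2$ in (3) cannot be replaced by any higher power. It concerns the network with three inputs, one hidden $\tanh$ neuron and one output. All six parameters are trained.

**Theorem 2.** *Let $s_0,s_t>0$ be distinct and let $\beta>1$. Let $x\in\mathbb R^3$ have finite moments of all orders and a continuous, rotation-invariant density $p$ such that, for some $c>0$,*

$$
p(x)\ge c\exp\bigl(-|x|^2/\operatorname{Log}^{2\beta}|x|\bigr). \tag{4}
$$

*For the network just described, there exist a bounded continuous label function $y=y(x)$ and a hyperrectangle $H$ with the following properties.*

*(i) The minimizers of $\mathcal J_{s_0}$ on $H$ form a circle $\Gamma$, and $\partial H$ contains no stationary point.*

*(ii) Let $\gamma\in(1/2,1)$, $\varepsilon>0$ and $w_1\in H$. Almost surely, $\operatorname{dist}(w_k,\Gamma)\to0$, but none of the sequences $w_k$, $\mathcal J_{s_t}(w_k)$ and $D(w_k)$ converges.*

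*(iii) Suppose that (1) uses a larger hyperrectangle, or no projection. For fixed $\gamma\in(1/2,1)$, the probability of the event in (ii) tends to one as $\varepsilon\to0$ and $\operatorname{dist}(w_1,\Gamma)\to0$.*

The example satisfies all of the assumptions (A1)–(A5), (B1) and (B2) of [1]. Hence [1, Proposition 2], read as a statement about the iterates, is false without a further hypothesis. The theorem on which it rests [3, Theorem 2.1, p. 127] gives convergence to one connected *set* of stationary points.

The difference between a set and a point cannot be seen in the training loss. Under noise misspecification it becomes visible: the performance on the device depends on when training is stopped, however late that is.

#### 1.1.3 Result 3: Without noise, Gaussian tails are already too heavy

**Theorem 3.** *Let $s_0=0<s_t$, and let $x$ be standard Gaussian in $\mathbb R^3$. Then the conclusions of Theorem 2 hold, except for the statement about $D$.*

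Thus ordinary SGD can fail to converge on one $\tanh$ neuron with Gaussian inputs and bounded labels. By Theorem 1, any positive level of AWGN restores convergence of (1) on the same data when $\gamma>2/3$. Theorems 2 and 3 are proved together in Section 4.

#### 1.1.4 Conceptual explanation of Theorems 1–3

The following heuristic predicts the threshold. Decompose the activation into frequencies $\omega$. An input of size $R$ turns frequency $\omega$ into a ripple of frequency $m=\omega R$ in the objective function. The AWGN damps this ripple by $\exp(-c\omega^2)$, and such inputs have probability about $\exp(-R^2/\log^{2\beta}R)$. The best choice of $R$ gives an amplitude of about $\exp(-cm/\log^\beta m)$.

Ripples with these amplitudes can add up to a compactly supported bump precisely when $\sum_m1/(m\log^\beta m)<\infty$, that is, when $\beta>1$. With bumps we can build an infinite sequence of terraces, each of which pushes the weights sideways by a fixed amount. For $\beta\le1$ the objective is too rigid for this. Without noise, only the spectral decay $\exp(-\pi\omega/2)$ of $\tanh$ remains, and Gaussian inputs allow the much larger amplitude $\exp(-cm^{2/3})$.

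#### 1.1.5 Example for conditions (3) and (4)

**Example 1.** Let $s_0>0$, $\gamma\in(2/3,1)$, and $p(x)\propto\exp(-|x|^2/\operatorname{Log}^{2\beta}|x|)$ on $\mathbb R^3$ with $\beta\ge0$. By Theorems 1 and 2, the iteration (1) converges almost surely for all $\tanh$ networks, bounded labels, hyperrectangles and initializations *if and only if* $\beta\le1$. Theorem 2 also applies to the Laplace-type density $p(x)\propto e^{-|x|}$.

### 1.2 Related literature

**Training with noise.** We use the model of [1]. Its convergence analysis adapts that of dropout in [2] and relies on stochastic approximation [3]. The effect of a mismatched noise level is studied empirically in [4].

**Convergence of the iterates.** Absil, Mahony and Andrews [5] proved convergence of descent methods on analytic functions through the Łojasiewicz inequality. For bounded SGD trajectories, Tadić [6] covered $\gamma>3/4$, and Dereich and Kassing [7] covered $\gamma>2/3$. Qiu, Jiang and Milzarek [8] treat a modified proximal SGD on definable objectives.

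The closest result to Theorem 1 is the application to neural networks in [7]. It assumes an analytic activation and compactly supported data. We show that AWGN makes analyticity unnecessary, and we find how far the support condition can be relaxed. Our passage from a Łojasiewicz inequality to convergence is in the spirit of [6–8]. It uses the Moreau envelope argument of Davis and Drusvyatskiy [9] to handle the projection.

**Nonconvergence.** Smooth "Mexican hat" functions with a bounded, nonconvergent gradient trajectory are classical [5, 10], and our terraces are a variant of that idea. In those examples the function is chosen freely. Ours must be exactly the objective of a fixed small network, after Gaussian smoothing, and almost every stochastic trajectory must fail. We know of no earlier example of this kind. The last step of our proof uses an anti-concentration idea from the work of Pemantle [11] and of Brandière and Duflo [12] on the avoidance of unstable points.

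## 2 Preliminaries

Constants $c,C>0$ may change from line to line. In pathwise arguments, they may depend on the path.

### 2.1 Modeling Optical Neural Networks

Let $w=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$, and let the activation $\sigma$ act componentwise. As in [1], set $A^{(0)}=x+N^{\mathrm a,(0)}$ and

$$
Z^{(\ell)}=W^{(\ell)}A^{(\ell-1)}+b^{(\ell)}+N^{\mathrm w,(\ell)},\qquad A^{(\ell)}=\sigma(Z^{(\ell)})+N^{\mathrm a,(\ell)},\qquad M_s=Z^{(L)}. \tag{5}
$$

The vector $\mathbf N$ of all noise terms has independent $\mathcal N(0,s^2)$ entries and is independent of the data. The hyperrectangle $H$ confines all entries of the $W^{(\ell)}$ to one compact interval, and all biases to another.

### 2.2 Convergence estimates for *in silico* training

Write $\mathcal J=\mathcal J_{s_0}$ and $\xi_k=G_k-\nabla\mathcal J(w_k)$. Let $\mathcal F_k$ be the history before step $k$. In all three theorems, $\mathcal J$ is smooth and

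$$
\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \mathbb E[|G_k|^2\mid\mathcal F_k]\le C. \tag{6}
$$

We verify this in Sections 3.1 and 4.1.

Fix $\lambda>2\max_H\|\nabla^2\mathcal J\|$ and define the Moreau envelope

$$
F(w)=\min_{w'\in H}\Bigl\{\mathcal J(w')+\frac\lambda2|w'-w|^2\Bigr\}.
$$

The minimizer $\hat w$ is unique, and $F$ has the Lipschitz gradient $\nabla F(w)=\lambda(w-\hat w)$; see [9]. This gradient vanishes exactly at the stationary points. Put $g_k=|\nabla F(w_k)|$.

**Lemma 1.** *Let $\mathcal J$ be smooth, assume (6), and let $\gamma\in(1/2,1]$. Then*

$$
F(w_{k+1})\le F(w_k)-\tfrac12\varepsilon_kg_k^2-\varepsilon_k\langle\nabla F(w_k),\xi_k\rangle+\tfrac\lambda2\varepsilon_k^2|G_k|^2. \tag{7}
$$

*Almost surely, $F(w_k)$ converges, $\sum_k\varepsilon_kg_k^2<\infty$, and $g_k\to0$.*

*Moreover, let $0<r<\min\{\gamma/2,2\gamma-1\}$, and let $(V_j)$ be bounded and adapted. Almost surely,*

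$$
\sum_{j\ge k}\varepsilon_j^2|G_j|^2=O(k^{-r}),\qquad \sum_{j\ge k}\varepsilon_j\langle V_j,\xi_j\rangle=O(k^{-r/2}). \tag{8}
$$

*On the event $\sum_j\varepsilon_j|V_j|^2<\infty$, the second sum is almost surely $O(k^{-r})$.*

The next lemma says that the tail of a nondegenerate martingale cannot be predicted.

**Lemma 2.** *Let $\gamma\in(1/2,1]$. Let $\zeta_j$ be $\mathcal F_{j+1}$-measurable, with $\mathbb E[\zeta_j\mid\mathcal F_j]=0$, $\mathbb E[\zeta_j^2\mid\mathcal F_j]\ge c$ and $\mathbb E[\zeta_j^4\mid\mathcal F_j]\le C$. For every adapted sequence $(X_k)$,*

$$
\mathbb P\Bigl[X_k-\sum_{j\ge k}\varepsilon_j\zeta_j=o(k^{1/2-\gamma})\Bigr]=0.
$$

Both lemmas follow from standard arguments, which are given in Appendix A.

### 2.3 Denjoy–Carleman classes

Let $\mathcal C_\beta$ consist of the smooth functions $f$ that satisfy, on each compact subset of their domain,

$$
|\partial^\alpha f|\le C^{k+1}k!\,(\operatorname{Log}k)^{\beta k}\qquad\text{for all multi-indices }\alpha,\text{ with }k=|\alpha|.
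$$

Since $(j/k)\operatorname{Log}k\le\operatorname{Log}j\le\operatorname{Log}k$ for $j\le k$, this is the Denjoy–Carleman class of the sequence $\mathsf M_k=k!\prod_{j\le k}\operatorname{Log}^\beta j$. The sequence $\mathsf M_k/k!$ is log-convex, and $\sum_k\mathsf M_k/\mathsf M_{k+1}$ diverges exactly when $\beta\le1$. The following known facts therefore apply.

- **(F1)** $\mathcal C_\beta$ contains the analytic functions and is closed under sums, products and composition [13].
- **(F2)** If $\beta>1$, then $\mathcal C_\beta$ contains nonnegative bumps of arbitrarily small support, and hence monotone cutoff functions. This is the Denjoy–Carleman theorem; see [13].
- **(F3)** Restrictions of $\mathcal C_1$ functions to compact boxes are definable in a polynomially bounded o-minimal structure. This is due to Rolin, Speissegger and Wilkie [14].
- **(F4)** Let $f$ be continuously differentiable and definable in such a structure, and let $f_*\in\mathbb R$. On any bounded set there are $C$ and $\vartheta<1$ such that $|f-f_*|^\vartheta\le C|\nabla f|$ wherever $|f-f_*|$ is small enough. This is due to Kurdyka [15].

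A function on an open subset of the sphere $S^2$ belongs to $\mathcal C_\beta$ if $x\mapsto f(x/|x|)$ does.

**Lemma 3.** *Let $f\in\mathcal C_\beta$ on $S^2$, and let $f_m$ be its spherical harmonic component of degree $m$. Then $\|f_m\|_\infty\le C\exp(-cm/\operatorname{Log}^\beta m)$.*

The proof is in Appendix A.3.

## 3 Analysis of training with light tails

### 3.1 Why noise makes the objective function rigid

**Proposition 1.** *Under the assumptions of Theorem 1, $\mathcal J\in\mathcal C_1$ and (6) holds.*

*Proof.* We first show that the $L^k$ norms of $|x|$ satisfy

$$
\|x\|_k\le Ct_k,\qquad\text{where } t_k=\sqrt k\operatorname{Log}k. \tag{9}
$$

Let $t=\tau t_k$ with $\tau\ge1$. Then $\operatorname{Log}t\le2(1+\log\tau)\operatorname{Log}k$ and $(1+\log\tau)^2\le2\tau$, so $t^2/\operatorname{Log}^2t\ge\tau k/8$. Hence $t^k\exp(-ct^2/\operatorname{Log}^2t)\le(Ct_k)^k$ for all $t\ge0$, and (3) gives (9).

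Next we use the likelihood-ratio method, with the pre-activations as integration variables. Given $x$, $y$ and the $N^{\mathrm a,(\ell)}$, the vector $(Z^{(\ell)})_\ell$ has density

$$
\pi_w=C\prod_{\ell=1}^L\exp\Bigl(-\frac{|Z^{(\ell)}-W^{(\ell)}A^{(\ell-1)}-b^{(\ell)}|^2}{2s_0^2}\Bigr).
$$

In these variables, neither the $A^{(\ell)}$ nor the loss depends on $w$. Thus $\mathcal J(w)=\int|y-Z^{(L)}|^2\pi_w$ with respect to a fixed measure, and $\pi_w$ is entire in $w$.

Let $w$ range over a compact set. Put $B=1+|x|+|\mathbf N|$, where $\mathbf N$ is determined by (5) at $w$. Linear growth of $\sigma$ gives $|A^{(\ell)}|\le CB$. For complex $w'$, therefore,

$$
|\pi_{w+w'}|\le\pi_w\exp\bigl(C|w'|B|\mathbf N|+C|w'|^2B^2\bigr).
$$

Let $k=|\alpha|\ge1$. Cauchy's estimate on the polydisc of radius $k/(B(|\mathbf N|+\sqrt k))$ yields

$$
|\partial^\alpha\pi_w|\le C^kB^k(|\mathbf N|+\sqrt k)^k\,\pi_w.
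$$

By Hölder's inequality and (9),

$$
\int|y-Z^{(L)}|^2|\partial^\alpha\pi_w|\le C^k\,\|y-M_{s_0}\|_4^2\,\|B\|_{4k}^k\,\bigl\||\mathbf N|+\sqrt k\bigr\|_{4k}^k\le C^{k+1}k!\,(\operatorname{Log}k)^k.
$$

Sobolev's inequality bounds the supremum of $|\partial^\alpha\pi_w|$ over a ball by the integrals, over that ball, of finitely many derivatives. The last display and Tonelli's theorem thus provide an integrable majorant. We may differentiate under the integral, and $\mathcal J\in\mathcal C_1$.

Finally, each pre-activation has a density, so it almost surely avoids the null set on which $\sigma$ is not differentiable. The loss is locally Lipschitz in $w$, with the square-integrable constant $C(1+|y|)B^C$. Dominated convergence gives (6). $\square$

### 3.2 Proof of Theorem 1

By Proposition 1 and (F3), the restriction $\mathcal J|_H$ is definable, and hence so is $F$. Since $\gamma>2/3$, we can take $r>1-\gamma$ in Lemma 1. Fix a path on which the conclusions of that lemma hold. Put

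$$
F_\infty=\lim_kF(w_k),\qquad S_k=\sum_{j\ge k}\varepsilon_jg_j^2,\qquad \tau_k=\sum_{j<k}\varepsilon_j.
$$

Summing (7) gives $S_k\le2(F(w_k)-F_\infty)+O(k^{-r})$. By (F4), there are $q\in(1/2,1)$ and $r'>1$ such that, for large $k$,

$$
S_k\le Cg_k^{2q}+C\tau_k^{-r'}. \tag{10}
$$

Decrease $r'$ if necessary, so that $1<r'\le q/(1-q)$.

Let $B_i=\{k:2^i\le\tau_k<2^{i+1}\}$ and $\Sigma_i=S_{\min B_i}$. For large $i$, the step sizes in $B_i$ have a sum of order $2^i$. Some $k\in B_i$ therefore satisfies $g_k^2\le C2^{-i}\Sigma_i$, and (10) gives

$$
\Sigma_{i+1}\le C(2^{-i}\Sigma_i)^q+C2^{-r'i}.
$$

The numbers $X_i=2^{r'i}\Sigma_i$ then satisfy $X_{i+1}\le CX_i^q+C$, so they are bounded. By the Cauchy–Schwarz inequality, $\sum_{k\in B_i}\varepsilon_kg_k\le C2^{(1-r')i/2}$. Hence $\sum_k\varepsilon_kg_k<\infty$.

Suppose that coordinate $j$ of $w_k$ does not converge. It then crosses some compact interval $I$ in the interior of its range infinitely often. Suppose that $k$ is large and that the coordinate lies in $I$. Since $\varepsilon_kG_k\to0$, the projection does not act on this coordinate. Since $g_k\to0$, coordinate $j$ of $\hat w_k$ is also interior. Thus $\partial_j\mathcal J(\hat w_k)=\partial_jF(w_k)$, which implies $|\partial_j\mathcal J(w_k)|\le2g_k$.

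Both $\sum_k\varepsilon_kg_k$ and $\sum_k\varepsilon_k\xi_k$ converge, so the displacement during a crossing of $I$ tends to zero. This is a contradiction. Hence $(w_k)$ converges, and its limit is stationary because $g_k\to0$. $\square$

## 4 Analysis of the example

We work in the setting of Theorem 2 or Theorem 3. In the latter case we set $\beta=2$. Fix $\beta'\in(1,\beta)$.

### 4.1 Ideas behind the example

Let $W\in\mathbb R^3$ and $b$ be the parameters of the hidden neuron, and let $Z$ be its pre-activation. Let $a$ and $\bar b$ be the output weight and bias. Write $W=\rho\theta$ with $\rho>0$ and $\theta\in S^2$.

By a *label* we mean a bounded, continuous, odd function $y(x)$. For a label,

$$
\mathcal J_s=\mathbb Ey^2+s^2+a^2U+2a\bar bV+\bar b^2-2a\Psi_s[y], \tag{11}
$$

where

$$
U=\mathbb E\tanh^2Z+s^2,\qquad V=\mathbb E\tanh Z,\qquad \Psi_s[y]=\mathbb E[y(x)\tanh Z].
$$

By rotation invariance, $U$ and $V$ do not depend on $\theta$. The functions $U$ and $\Psi_s[y]$ are even in $b$, and $V$ is odd in $b$.

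All derivatives of $\tanh$ are bounded and all moments of $x$ are finite. Hence $\mathcal J_s(w)$ is smooth in $(s,w)$, (6) holds, and the fourth conditional moments of $G_k$ are bounded. Also, each derivative of $\Psi_s[y]$ is locally bounded by $C\|y\|_\infty$.

Let $\alpha_0=U>0$ and $\alpha_1=\frac12\partial_\rho U$, both evaluated at $(s,\rho,b)=(s_0,1,0)$. We say that $y$ *realizes* a function $f(\theta)$ if

$$
\Psi_{s_0}[y]=\alpha_0f\quad\text{and}\quad\partial_\rho\Psi_{s_0}[y]=\alpha_1f\qquad\text{at }(\rho,b)=(1,0). \tag{12}
$$

Consider then the surface $(\rho,b,a,\bar b)=(1,0,f(\theta),0)$. By (11), the derivatives of $\mathcal J$ in $\rho$, $b$, $a$ and $\bar b$ vanish on this surface, and there

$$
\mathcal J=\text{const}-\alpha_0f(\theta)^2. \tag{13}
$$

We will make the surface a valley floor and use $f$ to draw terraces on it.

### 4.2 Why labels can realize compactly supported functions

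Let $Y$ be a spherical harmonic of odd degree $m$, let $T>0$, and put $\varphi(t)=te^{1-t}$. Define

$$
y_{Y,T}(x)=\frac{(-1)^{(m-1)/2}}{(2\pi T)^{3/2}\,p(x)}\,Y\Bigl(\frac x{|x|}\Bigr)\varphi\Bigl(\frac{|x|^2}{mT}\Bigr)^{m/2},\qquad \chi_{m,T}(\omega)=\varphi\Bigl(\frac{T\omega^2}m\Bigr)^{m/2}. \tag{14}
$$

This is a label for every $T$ under (4), and for $T\le1/2$ in the Gaussian case.

The polynomial $P(x)=|x|^mY(x/|x|)$ is harmonic. For $X\sim\mathcal N(0,TI_3)$, completing the square and using the mean value property gives Hecke's identity

$$
\mathbb E[P(X)e^{\mathrm i\omega\theta\cdot X}]=e^{-T\omega^2/2}P(\mathrm iT\omega\theta).
$$

It follows that $\mathbb E[y_{Y,T}(x)\sin(\omega\theta\cdot x)]=Y(\theta)\chi_{m,T}(\omega)$ for $\omega>0$.

Now use the representation $\tanh z=\int_0^\infty\sin(\omega z)/\sinh(\pi\omega/2)\,\mathrm d\omega$. The noise in $Z$ has variance $s^2(1+\rho^2)$. Averaging over it and rescaling $\omega$, we obtain $\Psi_s[y_{Y,T}]=Y(\theta)\Lambda_s(\rho,b)$, where

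$$
\Lambda_s(\rho,b)=\int_0^\infty K_s\Bigl(\frac\omega\rho\Bigr)\cos\Bigl(\frac{\omega b}\rho\Bigr)e^{-s^2\omega^2/2}\chi_{m,T}(\omega)\frac{\mathrm d\omega}\omega,\qquad K_s(\omega)=\frac{\omega e^{-s^2\omega^2/2}}{\sinh(\pi\omega/2)}.
$$

Write $K=K_{s_0}$ and $\nu(\mathrm d\omega)=e^{-s_0^2\omega^2}\mathrm d\omega/\sinh(\pi\omega/2)$. Put

$$
\kappa=-\frac{\omega K'}K=s_0^2\omega^2+\frac{\pi\omega}2\coth\frac{\pi\omega}2-1,\qquad \kappa_2=\frac{\omega^2K''+2\omega K'}K.
$$

At $(\rho,b)=(1,0)$ we then have $\partial_s\Lambda_s=2s\,\partial_b^2\Lambda_s$ and

$$
\bigl(\Lambda_{s_0},\,\partial_\rho\Lambda_{s_0},\,\partial_\rho^2\Lambda_{s_0},\,\partial_b^2\Lambda_{s_0},\,\Lambda_{s_t}\bigr)=\int_0^\infty\bigl(1,\,\kappa,\,\kappa_2,\,-\omega^2,\,e^{(s_0^2-s_t^2)\omega^2}\bigr)\chi_{m,T}\,\mathrm d\nu. \tag{15}
$$

**Lemma 4.** *For $m=1$, linear combinations of the labels $y_{Y,T}$ with $0<T\le1/2$ attain every value of the vector (15).*

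*Proof.* Otherwise, some nontrivial combination of the five functions in (15) is orthogonal to $\omega e^{-T\omega^2/2}\nu(\mathrm d\omega)$ for all these $T$. By uniqueness of the Laplace transform, that combination vanishes identically. But at $\omega=2\mathrm i$, the function $\kappa_2$ has a double pole and $\kappa$ has a simple pole. The other three functions are entire and linearly independent. $\square$

The next estimate is the source of the threshold.

**Lemma 5.** *Every spherical harmonic $Y$ of odd degree $m$ is realized by a label $y$ with*

$$
\|y\|_\infty\le\|Y\|_\infty\exp(Cm/\operatorname{Log}^\beta m),
$$

*where $C$ does not depend on $m$ or $Y$.*

*Proof.* Take $T=\operatorname{Log}^\beta m$ for Theorem 2, and $T=1/(8\operatorname{Log}^2m)$ for Theorem 3. We combine $y_{Y,T}$ and $y_{Y,4T}$.

*Size of the two labels.* Let $T'\in\{T,4T\}$ and $t=|x|^2/(mT')$. In both settings,

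$$
1/p(x)\le C\exp(\sqrt m+\tau tm/2),\qquad\text{with }\tau=C/\operatorname{Log}^\beta m.
$$

In the Gaussian case this is immediate. Under (4), use that either $|x|^2\le\sqrt m$ or $\operatorname{Log}|x|\ge\frac14\operatorname{Log}m$.

For large $m$ we have $\tau\le1/2$, and then $\sup_t\varphi(t)e^{\tau t}=(1-\tau)^{-1}\le e^{2\tau}$. By (14), both labels obey the claimed bound. The finitely many remaining $m$ only affect $C$.

*Size of the coefficients.* Put $\chi_1=\chi_{m,T}$, $\chi_2=\chi_{m,4T}$ and $\omega_*=\sqrt{m/T}$. In both settings,

$$
\omega_*\ge c\qquad\text{and}\qquad s_0^2\omega_*^2+\omega_*\le Cm/\operatorname{Log}^\beta m.
$$

By (15), condition (12) is a $2\times2$ linear system with entries $\int\chi_i\,\mathrm d\nu$ and $\int\kappa\chi_i\,\mathrm d\nu$. These entries are bounded uniformly in $m$, because $\varphi\le1$ implies $\chi_i(\omega)\le4\omega/\omega_*$. Up to sign, the determinant equals

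$$
\iint_{\omega>\omega'}\bigl(\kappa(\omega)-\kappa(\omega')\bigr)\chi_1(\omega)\chi_2(\omega')\bigl(1-e^{-3T(\omega^2-\omega'^2)/2}\bigr)\,\nu(\mathrm d\omega)\,\nu(\mathrm d\omega').
$$

The integrand is nonnegative, since $\kappa$ is strictly increasing. Restrict the integral to the region where $\omega/\omega_*$ and $2\omega'/\omega_*$ both lie in $[1,1+1/(2m)]$.

In this region, $\chi_1(\omega)$ and $\chi_2(\omega')$ are at least $e^{-1}$, and the last factor is at least $1-e^{-1/2}$. The first factor is at least $\kappa(\omega_*)-\kappa(3\omega_*/4)$. This difference is positive, continuous in $\omega_*$, and tends to infinity, so it is at least $c$. The determinant is therefore at least

$$
cm^{-2}\exp\bigl(-C(s_0^2\omega_*^2+\omega_*)\bigr)\ge\exp(-Cm/\operatorname{Log}^\beta m).
$$

Cramer's rule completes the proof. $\square$

Let $a_0=1/\sqrt3$, and call $\theta_*=(a_0,a_0,a_0)$ the *pole*. From now on, (12) is required only on the cap $\theta\cdot\theta_*\ge1/2$.

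**Proposition 2.** *Every $f\in\mathcal C_{\beta'}$ on the hemisphere $\theta\cdot\theta_*>0$ is realized on the cap by a label $y_f$.*

*Proof.* Multiply $f$ by a $\mathcal C_{\beta'}$ cutoff that equals one on the cap, and extend the product to an odd function on $S^2$. Realize each harmonic component by Lemma 5. Since $\beta'<\beta$, Lemma 3 shows that the resulting series of labels converges uniformly. $\square$

### 4.3 Construction of the label and the hyperrectangle

Let $z=(z_1,z_2)$ be the coordinates of $\theta$ along an orthonormal basis of $\theta_*^\perp$. Let $w^\circ$ be the point with $W=\theta_*$, $a=a_0$ and $b=\bar b=0$.

#### 4.3.1 The valley

Apply Lemma 4 to $Y=\theta\cdot\theta_*$. This gives a label $y'$ for which (15) equals $(0,0,-1,-1,0)$. For any $\lambda_1$, the label $y^\circ=y_{a_0}+\lambda_1y'$ realizes the constant $a_0$.

Consider the Hessian of $\mathcal J$ in $(\rho,b,a,\bar b)$ at $w^\circ$. Its $(a,\bar b)$ block is $\operatorname{diag}(2\alpha_0,2)$. The term $\lambda_1y'$ adds $2a_0\lambda_1I$ to its $(\rho,b)$ block and changes nothing else. Fix $\lambda_1$ so large that this Hessian is positive definite.

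Let $\delta>0$ be small. Our final label $y$ will satisfy $\|y-y^\circ\|_\infty\le\delta^2$ and realize a function $f=a_0-h$. By (12), any such label has $\|h\|_{C^3}\le C\delta^2$ on the cap. Use the coordinates $(z,n)$, where

$$
n=(\rho-1,\ b,\ a-f(\theta),\ \bar b).
$$

By (13), $\mathcal J=\text{const}-\alpha_0f^2+R(z,n)$, where $R$ and $\partial_nR$ vanish at $n=0$. On a fixed neighborhood of $w^\circ$, Taylor's theorem gives

$$
c|n|^2\le R\le C|n|^2,\qquad n\cdot\partial_nR\ge c|n|^2,\qquad |\partial_zR|\le C|n|^2. \tag{16}
$$

The neighborhood and the constants are the same for all small $\delta$ and all such labels. In particular, $|n|\le C|\nabla\mathcal J|$.

At fixed $(\rho,b,a,\bar b)$, the spherical gradient of $\mathcal J$ is $-2a\nabla_\theta\Psi_{s_0}[y]$. Expanding it around $(\rho,b)=(1,0)$ and using (12), we find

$$
\nabla_\theta\mathcal J=2a\bigl(\alpha_0+\alpha_1(\rho-1)\bigr)\nabla h+O(|n|^2). \tag{17}
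$$

Near $w^\circ$, the coefficient of $\nabla h$ lies in $[c,C]$.

#### 4.3.2 The terraces

Let $u=|z|-\delta^2$, and let $v$ be the polar angle of $z$. These are orthogonal coordinates on the hemisphere away from the pole. By (F2), there is an even $\psi\in\mathcal C_{\beta'}$ that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,1]$, and equals $1$ on $[2,\infty)$. For the integers $i$ with $8\cdot4^{-i}<\delta^2$, define

$$
h_i=\psi(4^iu)\bigl(1+\cos(v-i\pi/2)\bigr)+\psi(4^{i-1}u)\bigl(1-\cos(v-i\pi/2)\bigr).
$$

Each $h_i$ is nondecreasing in $|u|$ and vanishes near $u=0$. All $h_i$ equal $2$ on a common neighborhood of the pole, so they belong to $\mathcal C_{\beta'}$ by (F1). On the *terrace*

$$
P_i=\{2\cdot4^{-i}\le|u|\le4\cdot4^{-i}\},
$$

we have $h_i=1+\cos(v-i\pi/2)$, while $h_j$ is constant for every $j\ne i$.

We also need a slight slope toward $u=0$. Choose countably many $\mathcal C_{\beta'}$ functions $\tilde h_j(u)$, $j\ge1$, that vanish near $0$, are constant near $-\delta^2$, and satisfy $u\tilde h_j'(u)\ge0$. By (F2), we can arrange that each $u\in(-\delta^2,1)\setminus\{0\}$ has $\tilde h_j'(u)\ne0$ for some $j$. Put

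$$
h=\sum_i\eta_ih_i+\sum_j\tilde\eta_j\tilde h_j,\qquad y=y^\circ-\sum_i\eta_iy_{h_i}-\sum_j\tilde\eta_jy_{\tilde h_j}+\lambda_2y''.
$$

Here $y''$ is the label from Lemma 4 with $Y=z_1$ for which (15) equals $(0,0,0,1,1)$. It realizes the zero function. We take $|\lambda_2|\,\|y''\|_\infty\le\delta^2/3$, and specify $\lambda_2$ in Section 4.4.

First choose $\eta_i>0$ such that $\sum_i\eta_i\|y_{h_i}\|_\infty\le\delta^2/3$. Then choose $\tilde\eta_j>0$ such that $\sum_j\tilde\eta_j\|y_{\tilde h_j}\|_\infty\le\delta^2/3$ and $\tilde\eta_j|\tilde h_j'|\le2^{-j}4^{-i}\eta_i$ on every $P_i$. This is possible because each $\tilde h_j$ vanishes on all but finitely many terraces.

The label $y$ realizes $a_0-h$. By (12), the series for $h$ converges on the cap together with all its derivatives. Consequently:

- **(H1)** $h=0$ on $\{u=0\}$, and $u\,\partial_uh>0$ away from this circle and the pole. Near the pole, $h$ depends only on $u$.
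- **(H2)** All derivatives of $h$ of positive order vanish on the circle and at the pole.
- **(H3)** On $P_i$, we have $\partial_vh=-\eta_i\sin(v-i\pi/2)$ and $|\partial_uh|\le4^{-i}\eta_i$.

#### 4.3.3 The hyperrectangle and the proof of (i)

Let $H$ confine the four weights to $[a_0-\delta,a_0+\delta]$ and the two biases to $[-\delta,2\delta]$. By (16) and (H1), the gradient of $\mathcal J$ vanishes in $H$ exactly on

$$
\Gamma=\{u=0,\ n=0\}
$$

and at the point $w_*$ with $z=0$ and $n=0$. The minimizers are exactly the points of $\Gamma$.

To treat the boundary, let $E$ be the vector field that equals $(z,n)$ in the coordinates $(z,n)$. On $H$ we have $E(w)=w-w^\circ+O(\delta^2)$. For small $\delta$, therefore, $-E$ points into $H$ at every boundary point. By (16),

$$
\langle\nabla\mathcal J,E\rangle\ge2\alpha_0f\,|z|\,\partial_uh+c|n|^2\qquad\text{on }H.
$$

If $u>0$, the right-hand side is positive by (H1). At a boundary point with $u\le0$, we have $|n|\ge c\delta$, while the first term is $O(\delta^4)$. Fix $\delta$ small enough that the right-hand side is positive there too. Then $-E$ is a feasible descent direction everywhere on $\partial H$. This proves (i).

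### 4.4 Formal establishment that training does not converge

Let $\gamma\in(1/2,1)$, and choose $r>\gamma-1/2$ in Lemma 1. We show that the event on which $(w_k)$ converges has probability zero.

On this event, almost surely, the limit $w_\infty$ lies in $\Gamma\cup\{w_*\}$. The projection is therefore eventually inactive. Put

$$
S_k=\sum_{j\ge k}\varepsilon_j|\nabla\mathcal J(w_j)|^2,\qquad \Delta_k=S_k+k^{-r/2}.
$$

Sum the Taylor expansions of $\mathcal J(w_{j+1})-\mathcal J(w_j)$. By (8), $S_k$ is finite. The last assertion of Lemma 1 then gives

$$
S_k=\mathcal J(w_k)-\mathcal J(w_\infty)+O(k^{-r}). \tag{18}
$$

If $w_\infty\in\Gamma$, let $\Phi$ be $u$ or a local branch of $v$. If $w_\infty=w_*$, let $\Phi$ be $z_1$ or $z_2$. Combine Taylor's theorem with (17), (8) and $|n|\le C|\nabla\mathcal J|$. For large $k$ and all $l\ge k$, we obtain

$$
\Phi(w_l)-\Phi(w_k)=-\sum_{j=k}^{l-1}\varepsilon_j\mu_j\langle\nabla_\theta\Phi,\nabla h\rangle(\theta_j)-\sum_{j=k}^{l-1}\varepsilon_j\langle\nabla\Phi(w_j),\xi_j\rangle+O(S_k+k^{-r}), \tag{19}
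$$

with $\mu_j\in[c,C]$. The last two terms are $O(\Delta_k)$, uniformly in $l$. To see this, apply (8) with $V_j=\nabla\Phi(w_j)$ in a fixed neighborhood of $\Gamma$ or $w_*$, and $V_j=0$ elsewhere.

Let $d_k=|u(w_k)|$ if $w_\infty\in\Gamma$, and $d_k=|z(w_k)|$ if $w_\infty=w_*$.

**Step 1: a convergent path satisfies $d_k=O(\Delta_k)$.**

Suppose first that $w_\infty=w_*$. By (H1), the drift of $z_1$ in (19) has the same sign as $z_1$. If $z_1(w_k)>0$, let $l>k$ be the first time at which $z_1(w_l)\le z_1(w_k)/2$. The drift is nonnegative until then, so (19) gives $z_1(w_k)\le C\Delta_k$. Negative values and the coordinate $z_2$ are treated in the same way.

Suppose next that $w_\infty\in\Gamma$ and that $d_k/\Delta_k\to\infty$ along a subsequence. We treat $u(w_k)>0$, the other sign being identical. Consider the two smallest integers $i$ with $4\cdot4^{-i}\le u(w_k)$. One of them satisfies

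$$
|\sin(v(w_\infty)-i\pi/2)|\ge1/\sqrt2.
$$

For this $i$ we have $4^{-i}>d_k/64$. Along the subsequence, therefore, $i\to\infty$ and $\Delta_k=o(4^{-i})$.

The path must cross the terrace $P_i$. Let $l>k$ be the first time at which $u<2\cdot4^{-i}$. Let $k'-1$ be the last time in $[k,l)$ at which $u\ge4\cdot4^{-i}$. Then $\theta_j\in P_i$ for $k'\le j<l$. Single steps are $O(k^{-r/2})$ by (8), so

$$
u(w_{k'})-u(w_l)\ge(2-o(1))4^{-i}.
$$

Put $\tau=\sum_{k'\le j<l}\varepsilon_j$. By (19) for $u$ and by (H3), the left-hand side is at most $C4^{-i}\eta_i\tau+o(4^{-i})$. Hence $\eta_i\tau\ge c$.

During the crossing, $v$ is close to $v(w_\infty)$. By (H3), $\partial_vh$ then has a constant sign and modulus at least $\eta_i/2$. Now (19) for $v$ gives

$$
|v(w_l)-v(w_{k'})|\ge c\eta_i\tau-O(\Delta_k)\ge c.
$$

This contradicts convergence.

**Step 2: a convergent path satisfies $S_k=O(k^{-r})$.**

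By (16), (H2) and Step 1,

$$
\mathcal J(w_k)-\mathcal J(w_\infty)\le C|\nabla\mathcal J(w_k)|^2+Cd_k^2\le C|\nabla\mathcal J(w_k)|^2+CS_k^2+Ck^{-r}.
$$

Since $S_k\to0$, (18) gives $S_k\le C|\nabla\mathcal J(w_k)|^2+Ck^{-r}$ for large $k$. By the definition of $S_k$, it follows that

$$
S_{k+1}\le(1-c\varepsilon_k)S_k+C\varepsilon_kk^{-r}.
$$

Because $k\varepsilon_k\to\infty$, induction yields $S_k=O(k^{-r})$.

**Step 3: such paths have probability zero.**

Steps 1 and 2 give $d_k=O(k^{-r/2})$. By (H2), it follows that $|\nabla h(\theta_k)|=O(k^{-2})$. Take $\Phi=u$ or $\Phi=z_1$, according to the limit, so that $\Phi(w_\infty)=0$. Letting $l\to\infty$ in (19), we obtain

$$
\Phi(w_k)-\sum_{j\ge k}\varepsilon_j\langle\nabla\Phi(w_j),\xi_j\rangle=O(k^{-r})=o(k^{1/2-\gamma}). \tag{20}
$$

It remains to check the variance condition of Lemma 2. The stochastic gradient $G$ satisfies

$$
\langle\nabla\Phi,G\rangle=-2(y-M_{s_0})\,a\tanh'(Z)\;\nabla_W\Phi\cdot(x+N^{\mathrm a,(0)}).
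$$

At a stationary point this variable has mean zero. All its factors other than $y-M_{s_0}$ are almost surely nonzero. Its variance is thus positive provided that $\min_H\mathcal J>0$.

For $s_0>0$ we have $\mathcal J\ge s_0^2$. For $s_0=0$, a zero minimum would force $y=a_0\tanh(\theta\cdot x)$ almost surely for every $\theta$ on the circle, which is impossible. By continuity and compactness, the variance is bounded below in a neighborhood of $\Gamma$, respectively $w_*$.

Set $\zeta_j=\langle\nabla\Phi(w_j),\xi_j\rangle$ when $w_j$ is in that neighborhood. Otherwise, let $\zeta_j$ be an independent random sign, enlarging the filtration accordingly. Lemma 2 shows that convergence together with (20) has probability zero. Hence $(w_k)$ almost surely does not converge.

**Proof of (ii).** By Lemma 1, the accumulation points of $(w_k)$ lie in $\Gamma\cup\{w_*\}$. They form a connected set, because $H$ is compact and the steps tend to zero. This set is not a single point. It is therefore contained in $\Gamma$ and contains an arc.

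On $\Gamma$, changing $\lambda_2$ changes $\mathcal J_{s_t}$ by a constant plus a nonzero multiple of $z_1$. If $s_0>0$, the same holds for the $a$-component of $D$, because $\partial_s\Lambda_s=2s\,\partial_b^2\Lambda_s$.

The function $z_1$ is not constant on any arc. On a given arc, each of these two functions is thus constant for at most one value of $\lambda_2$. Choose $\lambda_2$ outside the countably many exceptional values that belong to arcs with rational end angles. Both functions are then nonconstant on every arc, and (ii) follows.

**Proof of (iii).** If the iterates for $H$ never lie on $\partial H$, no projection ever acts. They then coincide with the iterates for any larger constraint set.

By (7), the process $F(w_k)-\min_H\mathcal J+C\sum_{j\ge k}\varepsilon_j^2$ is a nonnegative supermartingale. Since $\partial H$ contains no minimizer, $F\ge\min_H\mathcal J+c$ on $\partial H$. By the maximal inequality, the probability of ever reaching $\partial H$ is at most

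$$
C\bigl(\mathcal J(w_1)-\min_H\mathcal J+\varepsilon^2\bigr).
$$

This proves (iii) and completes the proofs of Theorems 2 and 3. $\square$

## 5 Conclusion

Fine-tuning methods such as GIFT start from the limit of *in silico* training. For the squared loss and step size exponents $\gamma\in(2/3,1)$, we have shown the following.

- With AWGN, a Lipschitz activation and labels with a finite fourth moment, this limit exists under the tail condition (3).
- The power of the logarithm in (3) is optimal, already for one hidden $\tanh$ neuron. Beyond it, the weights, the GIFT direction and the *in situ* loss can all fail to converge.
- Without AWGN, the weights can fail to converge even for Gaussian inputs.

These are worst-case statements. The labels in our examples are engineered, the oscillations are small and slow, and we make no claim about typical data. Theorem 1 does not cover $\gamma\le2/3$ or activations of superlinear growth. It would also be interesting to find the threshold for non-Gaussian noise.

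## Appendix A: Technical details

### A.1 Proof of Lemma 1

For $w\in H$, optimality of $\hat w$ gives $\langle\nabla\mathcal J(\hat w),w-\hat w\rangle\ge\lambda|w-\hat w|^2$. By the choice of $\lambda$, it follows that

$$
\langle\nabla\mathcal J(w),\nabla F(w)\rangle\ge\tfrac12|\nabla F(w)|^2.
$$

Since $\Pi_H$ is nonexpansive,

$$
F(w_{k+1})\le\mathcal J(\hat w_k)+\tfrac\lambda2|w_k-\varepsilon_kG_k-\hat w_k|^2.
$$

Expanding the square proves (7). Supermartingale convergence then shows that $F(w_k)$ converges, and taking expectations gives $\mathbb E\sum_k\varepsilon_kg_k^2<\infty$. In particular, $\liminf_kg_k=0$.

We have $|g_{k+1}-g_k|\le C\varepsilon_k|G_k|$. Martingale convergence gives $\sum_{j=k}^l\varepsilon_j|G_j|\le C\sum_{j=k}^l\varepsilon_j+o(1)$, uniformly in $l$. Each late passage of $g_k$ from above $2\eta$ to below $\eta$ thus contributes at least $c\eta^3$ to $\sum_k\varepsilon_kg_k^2$. There can be only finitely many such passages, so $g_k\to0$.

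Since $r<2\gamma-1$, we have $\sum_jj^r\varepsilon_j^2<\infty$. The series $\sum_jj^r\varepsilon_j^2|G_j|^2$ and $\sum_jj^{r/2}\varepsilon_j\langle V_j,\xi_j\rangle$ therefore converge almost surely. Summation by parts gives (8).

Finally, on the event $\sum_j\varepsilon_j|V_j|^2<\infty$, the martingale $\sum_j\varepsilon_j^{1/2}\langle V_j,\xi_j\rangle$ has finite predictable quadratic variation. It thus converges almost surely on that event. Summation by parts bounds the second sum in (8) by $O(\varepsilon_k^{1/2})$, which is $O(k^{-r})$. $\square$

### A.2 Proof of Lemma 2

Put $Q_k=X_k-\sum_{j\ge k}\varepsilon_j\zeta_j$ and $\tau_k^2=\sum_{j\ge k}\varepsilon_j^2$. Then $\tau_k$ is of order $k^{1/2-\gamma}$. Orthogonality of the increments, together with Burkholder's and Minkowski's inequalities, gives

$$
\mathbb E[Q_k^2\mid\mathcal F_k]\ge c(X_k^2+\tau_k^2),\qquad \mathbb E[Q_k^4\mid\mathcal F_k]\le C(X_k^2+\tau_k^2)^2.
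$$

By the Paley–Zygmund inequality, there is a $c'>0$ such that the events $B_k=\{|Q_k|\ge c'\tau_k\}$ satisfy $\mathbb P[B_k\mid\mathcal F_k]\ge c'$.

Let $A=\{Q_k/\tau_k\to0\}$, so that $\mathbb P[A\cap B_k]\to0$. Since $\mathbb P[A\mid\mathcal F_k]\to\mathbf 1_A$ in $L^1$, we also have

$$
\mathbb P[A\cap B_k]=\mathbb E\bigl[\mathbb P[A\mid\mathcal F_k]\,\mathbf 1_{B_k}\bigr]+o(1)\ge c'\,\mathbb P[A]+o(1).
$$

Hence $\mathbb P[A]=0$. $\square$

### A.3 Proof of Lemma 3

The spherical Laplacian is $\Delta_S=L_1^2+L_2^2+L_3^2$. Here $L_if(x)=\nabla f(x)\cdot\Omega_ix$, and the $\Omega_i$ are the generators of the coordinate rotations, which have norm one.

A product of $k$ of the operators $L_i$, applied to $f$, is a sum indexed by the partitions of $\{1,\dots,k\}$. A partition into $j$ blocks contributes a $j$th derivative of $f$, evaluated on vectors of length at most one. There are at most $j^k/j!$ such partitions. For even $k\ge2$, it follows that

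$$
\|\Delta_S^{k/2}f\|_\infty\le(C_0k\operatorname{Log}^\beta k)^k,
$$

with $C_0\ge1$ independent of $k$.

The component $f_m$ has eigenvalue $-m(m+1)$. For the normalized surface measure, $\|f_m\|_\infty\le\sqrt{2m+1}\,\|f_m\|_2$. Therefore

$$
\|f_m\|_\infty\le\sqrt{2m+1}\,\bigl(C_0k(\operatorname{Log}^\beta k)/m\bigr)^k.
$$

For large $m$, let $k$ be the largest even integer below $m/(eC_0\operatorname{Log}^\beta m)$. The right-hand side is then at most $\sqrt{2m+1}\,e^{-k}$, which proves the claim. $\square$
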